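# Length Generalization, Training Time and Analytic Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is trained on the inputs in $\{\pm1\}^d$ having at most $r$ entries equal to $-1$, and is tested on the whole cube. Abbe, Bengio, Lotfi and Rizk analyzed this form of length generalization under the assumption that the min-degree interpolator is learned. That assumption predicts that length $r=k$ suffices for a parity of degree $k$. We determine the length that wide random features models actually need. With ReLU, learning even $x_1x_2$ requires $r=\Theta(\sqrt d)$ given unlimited training time, and $r=\Theta(d/\log d)$ given polynomial time. With softplus, GELU or SiLU, bounded length and polynomial time suffice. For a class of kernels containing the ReLU tangent kernels of all depths, we prove a tight tradeoff between length, time, degree and accuracy. For activations with no vanishing Hermite coefficient, we show that bounded length suffices exactly when polynomials are dense in $L^2$ of the Hermite spectrum. In particular, the min-degree bias of random features does not extend to Hamming balls.

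## 1 Introduction

Abbe et al. (2024) introduced *generalization on the unseen* (GOTU), in which one part of the input domain is fully observed and the rest is withheld. They proved that a wide random features (RF) model learns the *min-degree (MD) interpolator* when the target and the withheld set both depend on a bounded number of coordinates.

One of their applications is length generalization (Anil et al., 2022). The *length* of $x\in\{\pm1\}^d$ is its number of $-1$ entries, and the seen domain is the Hamming ball $B_r$ of inputs of length at most $r$. They show that any function on $B_r$ has a unique interpolator of degree at most $r$. A model with the min-degree bias therefore recovers a parity of degree $k$ if and only if $r\ge k$.

Membership in $B_r$ depends on all $d$ coordinates, so their RF theorem does not cover this application, and the bias enters it as a hypothesis. This leaves a basic question: *how long must the training inputs be for the RF model itself to generalize to all lengths?* The answer depends on the dimension, on the training time, and on the analyticity of the activation. None of these appears in the min-degree prediction.

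### 1.1 Our Main Contributions

Let the target be a parity of degree $k$ and let $\epsilon$ be the desired test error. Let $p_k$ be the fraction of the kernel's trace carried by degree $k$, and put $L=k+\log\frac1{p_k\epsilon}$.

1. For every activation, gradient flow for time $t$ on $B_r$ reaches error $\epsilon$ at every test length once
$$r\gtrsim\sqrt{dL}\qquad\text{and}\qquad \log t\gtrsim \frac{dL}{r}+\log\binom dk$$
(Theorem 4).
2. For *rough* kernels, which include those of ReLU networks, both conditions are necessary when $k$ and $r$ are at most a small multiple of $d$. This holds for every training distribution on $B_r$ (Theorem 5 and Corollary 6).
3. For *quasi-analytic* activations with a nonzero $k$-th Hermite coefficient, a length independent of $d$ suffices, in polynomial time (Theorem 8). We also give an exact criterion for bounded length (Theorem 9).
4. As a consequence, the min-degree prediction errs in both directions on Hamming balls (Section 4).

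## 2 Generalization Beyond a Hamming Ball

Let $\sigma$ be a non-polynomial activation, scaled so that $\mathbb E\,\sigma(G)^2=1$ for $G\sim\mathcal N(0,1)$. The RF model is $N^{-1/2}\sum_{i\le N}a_i\sigma(\langle w_i,x\rangle+b_i)$. The entries of $w_i$ and the biases $b_i$ are frozen independent $\mathcal N(0,\frac1{d+1})$ variables. (Abbe et al. use variance $\frac1d$. For ReLU this only rescales time.) As $N\to\infty$, the kernel of the model converges to
$$K(x,y)=\sum_{m\ge0}g_m\Big(\frac{1+\langle x,y\rangle}{d+1}\Big)^m, \tag{1}$$
where $g_m$ is the squared $m$-th coefficient of $\sigma$ in the orthonormal Hermite basis. We call $g=(g_m)$ the *Hermite spectrum*. It is a probability distribution with infinite support, and our results apply to any kernel (1) built from such a distribution.

**Definition 1 (Training on a ball).** Let $1\le r\le d$, let $\mu$ be a distribution supported in $B_r$, and let the target be $\chi_S(x)=\prod_{i\in S}x_i$ with $|S|=k$. Gradient flow on the half squared loss from $a=0$ gives, at infinite width,
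$$\partial_tf_t(x)=-\mathbb E_{y\sim\mu}\big[K(x,y)\,(f_t(y)-\chi_S(y))\big],\qquad f_0=0. \tag{2}$$
For $0<t\le\infty$ and a test distribution $\nu$, set $\mathrm{Err}_t(\nu)=\mathbb E_{x\sim\nu}(f_t(x)-\chi_S(x))^2$. We write $\mathrm{Err}_t$ when $\nu$ is uniform on the cube.

We make three comments on this definition.

- Unless stated otherwise, $\mu$ is the distribution $\mu_r$ that draws a uniform length in $\{0,\dots,r\}$ and then a uniform input of that length. The limit $f_\infty$ is the minimum-norm interpolator, and it is the same for every $\mu$ with support $B_r$.
- Our upper bounds hold for every *exchangeable* (permutation-invariant) $\nu$, and hence at each test length separately. For $r<d/2$, the GOTU error lies between $\mathrm{Err}_\infty$ and $2\,\mathrm{Err}_\infty$.
- The flow is linear in the target, so upper bounds for parities extend to other targets by the triangle inequality.

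## 3 Results

### 3.1 Preliminaries

**Fourier weights of the kernel.** Draw $m\sim g$, and then draw $m$ independent uniform indices from $\{0,1,\dots,d\}$. Let $T\subseteq[d]$ consist of the nonzero indices drawn an odd number of times, and let $\lambda$ be the law of $T$. Expanding (1) gives
$$K(x,y)=\sum_{T\subseteq[d]}\lambda_T\chi_T(x)\chi_T(y).$$
Each $\lambda_T$ is positive and depends only on $|T|$. We set $p_n=\mathbb P(|T|=n)$. For fixed $n$, $p_n\to g_n$ as $d\to\infty$.

**Two classes of spectra.** For a nondecreasing $\omega:[1,\infty)\to[0,\infty)$, let $I(\omega)=\int_1^\infty\omega(x)x^{-3/2}dx$.

**Definition 2.** The spectrum $g$ is *rough* if, for some $\omega$ with $I(\omega)<\infty$, we have $g_m\ge e^{-\omega(m)}$ for all large even $m$ or for all large odd $m$. It is *quasi-analytic* if $g_m=O(e^{-\omega(m)})$ for some $\omega$ such that $I(\omega)=\infty$ and $x\mapsto\omega(e^x)$ is convex.

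**Lemma 3.**

*(i) ReLU and leaky ReLU have rough spectra. So does the normalized tangent kernel of a fully connected ReLU network of any fixed depth, with biases in the first layer only.*

*(ii) If $\sigma$ extends holomorphically, with polynomial growth, to a strip around $\mathbb R$, then its spectrum is quasi-analytic. This covers tanh, sigmoid, softplus, GELU and SiLU. The last three have $g_2>0$.*

### 3.2 Main Theoretical Results

Complete proofs are in Appendix A.

#### 3.2.1 Preview with the Product of Two Bits

For the target $x_1x_2$ and a small fixed $\epsilon$, the required lengths are as follows.

| | MD interpolator | softplus, GELU, SiLU | ReLU |
|---|---|---|---|
| $t=\infty$ | $2$ | $O(1)$ | $\Theta(\sqrt d)$ |
| $t=d^C$, $C$ a large constant | n/a | $O(1)$ | $\Theta(d/\log d)$ |

Here is the intuition. Let $\bar x=\frac1d\sum_ix_i$. A function $x_1x_2\,\psi(\bar x)$ can have high degree and still have a kernel norm of the same order as $x_1x_2$. The training data only impose $\psi=1$ at the points $1-2j/d$ with $j\le r$, whereas a typical test input has $\bar x\approx0$. The model must therefore continue $\psi$ from a neighborhood of $1$ to $0$.

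With ReLU, $\psi$ is only forced to be analytic in the unit disc. An analytic function bounded by one on the disc can vanish at $1-2j/d$ for $1\le j\le r$ and still have size $\prod_j(1-2j/d)\approx e^{-r^2/d}$ at the origin. This suggests the scale $\sqrt d$. With an analytic activation, $\psi$ is determined by its derivatives at $1$, and finitely many of them give any fixed accuracy.

#### 3.2.2 Results for All Activations

**Theorem 4.** *For every $g$, $k$, $r$, $t$ and every exchangeable $\nu$, we have $\mathrm{Err}_t(\nu)\le1/p_k$. Moreover, if $M\ge\max\{k,1\}$ is an integer and $r\ge13\sqrt{dM}$, then*
$$\mathrm{Err}_t(\nu)\le\frac2{p_k^2}\left(16^{-M}+\frac{d\binom dk^3e^{1000\,dM/r}}{t}\right).$$

*Proof Sketch.* We exchange the roles of inputs and Fourier indices. An input of length at most $r$ becomes a polynomial of degree at most $r$ in the indicator vector of $T$. Learning $\chi_S$ becomes approximating the function $\mathbf 1[T=S]$ by such polynomials in $L^2(\lambda)$, and the training time limits the size of their coefficients. We approximate all functions supported on $\{|T|=k\}$ at once, which keeps the first term free of powers of $d$.

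#### 3.2.3 Results for Rough Activations

**Theorem 5.** *Let $g$ be rough. There are $c_0,c,C>0$, depending only on $g$, such that for $1\le k,r\le c_0d$, $1\le t\le\infty$ and every $\mu$ supported in $B_r$,*
$$\sqrt{\mathrm{Err}_t}\ \ge\ 1-\hat f_t(S)\ \ge\ \min\left\{\frac12,\ \frac c{p_k}\exp\Big(ck-C\,\frac{r\min\{r,\log t\}}d\Big)\right\}.$$
*In addition, $\hat f_t(S)\le t/\binom dk$.*

*Proof Sketch.* A successful learner yields a univariate polynomial that is close to $1$ at $0$ and small at positive integers, in a norm with decaying weights. The condition $I(\omega)<\infty$ provides a low-degree multiplier that removes the weights. At finite time, the Newton series of the polynomial can be truncated to degree about $\log t$ on an interval of length about $(d/r)\log t$. Growth estimates for polynomials then finish the argument.

**Corollary 6 (Length–time tradeoff).** *Let $g$ be rough. There are $\epsilon_0,c,C>0$, depending only on $g$, with the following property. Let $1\le k,r\le c_0d$, $0<\epsilon\le\epsilon_0$ and $L=k+\log\frac1{p_k\epsilon}$. Then $\mathrm{Err}_t\le\epsilon$ holds if*
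$$r\ge C\sqrt{dL}\qquad\text{and}\qquad\log t\ge C\Big(\frac{dL}r+\log\binom dk\Big),$$
*and only if both inequalities hold with $c$ in place of $C$.*

For the ReLU interpolator we can cover all degrees, including the full parity.

**Corollary 7.** *For ReLU there are absolute constants $\epsilon_0,c,C>0$ such that the following holds for all large $d$, all $1\le k\le d$ and all $e^{-d}\le\epsilon\le\epsilon_0$. Let*
$$r^*=\begin{cases}\sqrt{d\,(k+\log(1/\epsilon))}&\text{if }k=1\text{ or }k\text{ is even},\\ \sqrt{d\,(k+\log(d/\epsilon))}&\text{if }k\ge3\text{ is odd}.\end{cases}$$
*Then $\mathrm{Err}_\infty\le\epsilon$ if $r\ge\min\{d,Cr^*\}$, and $\mathrm{Err}_\infty>\epsilon$ if $r\le cr^*$.*

Abbe et al. observed that ReLU expresses odd degrees weakly. Corollary 7 gives the cost of this: $x_1x_2x_3$ needs length $\Theta(\sqrt{d\log d})$, while $x_1x_2x_3x_4$ needs only $\Theta(\sqrt d)$.

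#### 3.2.4 Results for Quasi-Analytic Activations

**Theorem 8.** *Let $g$ be quasi-analytic, $g_k>0$ and $\epsilon>0$. There are $r_0,d_0,C$, depending only on $g,k,\epsilon$, such that $\mathrm{Err}_t(\nu)\le\epsilon$ for all $d\ge d_0$, $r\ge r_0$, $t\ge d^C$ and all exchangeable $\nu$.*

*Proof Sketch.* Bernstein's weighted approximation problem has a positive answer for such spectra. This gives one approximating polynomial that works in all large dimensions.

Suppose $g_m\propto e^{-\omega(m)}$ with $\omega$ nondecreasing and convex in $\log m$. Then $g$ is either rough or quasi-analytic. For a fixed parity and small fixed $\epsilon$, the required length is therefore either $\Theta(\sqrt d)$ or $O(1)$, with nothing in between. For $g_m\propto e^{-m^\beta}$ it is $\Theta(\sqrt d)$ when $\beta<\frac12$ and $O(1)$ when $\beta\ge\frac12$, although all these activations are infinitely differentiable.

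The next result needs no regularity of the spectrum. We say that *bounded length suffices for degree $k$* if for every $\epsilon>0$ there is an $r$ with $\limsup_{d\to\infty}\mathrm{Err}_\infty\le\epsilon$.

**Theorem 9.** *If $g_m>0$ for all $m$, the following are equivalent.*

*(i) Bounded length suffices for every degree.*

*(ii) Bounded length suffices for degree $0$, that is, for the constant target.*

*(iii) All moments of $g$ are finite and polynomials are dense in $L^2(g)$.*

## 4 Min-Degree Bias on Hamming Balls

If $k\le r$, the MD interpolator of $\chi_S$ on $B_r$ is $\chi_S$ itself. If $k>r$, its test error exceeds $\binom{k-1}r^2$ (Abbe et al., 2024, Section 5). The RF model departs from both predictions.

**Corollary 10.** *For ReLU there are absolute constants $c,C>0$ such that, for large $d$:*

*(i) If $1\le k\le r\le c\sqrt{kd}$, then $f_\infty$ is at $L^2$ distance at least $c$ from the MD interpolator.*

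*(ii) If $2\le k\le d/4$ is even, then $\mathrm{Err}_\infty\le Ck^{5/2}$ for every $r$.*

In the range of (i), the model fails although the MD interpolator is exactly right, so the failure cannot be caused by a min-degree bias. In (ii) with $r=k/2$, the error of the MD interpolator is exponential in $k$, while that of the model is polynomial.

## 5 Related Literature

The closest work is Abbe et al. (2024). Pushkin et al. (2024) show that the min-degree bias can fail for sparse problems with non-Boolean inputs. They also show that polynomial activations give interpolators of minimal degree when the weight scale tends to zero at fixed dimension. Our inputs are Boolean and the weight scale is the standard one. Chen et al. (2024) use min-degree interpolators to study generalization from low-dimensional subspaces.

Extrapolation by ReLU tangent kernels is studied by Xu et al. (2021), and kernel regression under distribution shift by Canatar et al. (2021). Henry et al. (2026) prove generalization bounds for Transformers that trade training length against sample size. We know of no earlier determination of the radius needed by an RF model with a non-polynomial activation.

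The form of Corollary 6 is familiar from the approximate degree of OR and of symmetric functions (Nisan and Szegedy, 1994; Paturi, 1992; Buhrman et al., 1999). It also matches the known tradeoffs between the degree and the weight of approximating polynomials (Servedio et al., 2012; Bogdanov et al., 2019; Huang and Viola, 2019). We borrow from these works. Lemma 13 is a variant of their constructions, with the decay in $n$ that we need. Combining the Coppersmith–Rivlin and Chebyshev bounds follows Buhrman et al.

Their lower bounds concern uniform approximation and do not give ours. The measure $\lambda$ puts almost all its mass on sets of bounded size, and Theorem 8 shows that the $\sqrt d$ barrier can disappear in $L^2(\lambda)$. The integral $I(\omega)$ that decides this is the classical logarithmic integral. The multiplier in Lemma 15 and the division argument for Theorem 9 adapt standard devices from that theory (see Koosis, 1988).

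## 6 Conclusions and Future Directions

We determined, up to constant factors in $r$ and $\log t$, when rough kernels generalize from a Hamming ball, and we showed that analytic activations remove the dependence of the length on the dimension. Two activations as similar as ReLU and softplus thus behave very differently on the unseen.

All our results concern the kernel regime at infinite width. They do not describe feature learning, and we ran no experiments. Spectra that oscillate within both parity classes, such as that of hard tanh, need not fall under Definition 2. It would be interesting to treat them, to find the sharp constant in Corollary 7 for large $k$, and to learn whether the separation survives when the first layer is trained.

## Appendix A. Proofs

### A.1 Reduction to Polynomial Approximation

We work in $L^2(\lambda)$, with $\langle u,v\rangle=\sum_T\lambda_Tu(T)v(T)$. Let $1_S(T)=\mathbf 1[T=S]$ and $e_x(T)=\chi_T(x)$. Then $\langle e_x,e_y\rangle=K(x,y)$ and $\|e_x\|=1$. We identify an input $y$ with its set $Y$ of $-1$ coordinates, so that $e_Y(T)=(-1)^{|Y\cap T|}$ and $e_Ye_{Y'}=e_{Y\triangle Y'}$.

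Define $R:L^2(\lambda)\to L^2(\mu)$ by $(Rv)(y)=\langle v,e_y\rangle$. Its adjoint is $R^*\beta=\sum_y\mu(y)\beta(y)e_y$. Let $Q_t=e^{-tR^*R}$, and let $Q_\infty$ be the orthogonal projection onto $\ker R$. Since $\chi_S(x)=\langle1_S,e_x\rangle/\lambda_S$, the solution of (2) satisfies
$$\chi_S(x)-f_t(x)=\lambda_S^{-1}\langle Q_t1_S,e_x\rangle=(Q_te_x)(S). \tag{3}$$

**Lemma 11.** *Let $\mu=\mu_r$ and let $\nu$ be exchangeable. Then $\mathrm{Err}_t(\nu)\le1/p_k$. If $u(n)=\sum_{j=0}^{r-k}\gamma_j(1-n/d)^j$ satisfies $u(0)=1$ and $\sum_j|\gamma_j|\le W$, then*
$$\mathrm{Err}_t(\nu)\le\frac2{p_k^2}\left(\sum_{n=1}^{d-k}p_{n+k}\binom{n+k}k^2u(n)^2+\frac{d\binom dk^3W^2}t\right).$$

*Proof.* Let $\Pi$ be multiplication by $\mathbf 1[|T|=k]$. By symmetry, the error is the same for all $S$ of size $k$. Averaging the square of (3) over $S$ gives
$$\mathrm{Err}_t(\nu)=p_k^{-1}\,\mathbb E_{x\sim\nu}\|\Pi Q_te_x\|^2\le p_k^{-1}\|Q_t\Pi\|_{\rm op}^2. \tag{4}$$
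This proves the first claim.

Now let $\phi$ be a unit vector supported on sets of size $k$, so that the average of $\phi^2$ over these sets is $1/p_k$. Put
$$q_S(T)=\mathbf 1[S\subseteq T]\,u(|T\setminus S|),\qquad q=\sum_{|S|=k}\phi(S)q_S.$$
Then $q=\phi$ on sets of size at most $k$. If $|T|=n+k$, Cauchy–Schwarz gives $q(T)^2\le u(n)^2\binom{n+k}k\sum_{S\subseteq T}\phi(S)^2$. Averaging over $T$ yields
$$\|q-\phi\|^2\le p_k^{-1}\sum_{n\ge1}p_{n+k}\binom{n+k}k^2u(n)^2. \tag{5}$$

Next we bound $\|Q_tq_S\|$. We have $\mathbf 1[S\subseteq T]=\prod_{i\in S}\frac{1-e_{\{i\}}(T)}2$. Also, $1-|T\setminus S|/d$ is a convex combination of $e_\emptyset$ and the $e_{\{i\}}$. Hence $q_S=\sum_{|Y|\le r}\alpha_Ye_Y$ with $\sum|\alpha_Y|\le W$.

The coefficient $\alpha_Y$ depends only on $(|Y|,|Y\cap S|)$. Consider a nonempty class of sets $Y$ with given values of this pair. Conditionally on $|Y|$, its $\mu_r$-probability can be computed by fixing $Y$ and drawing $S$ uniformly, so it is a positive multiple of $1/\binom dk$. Each class thus has mass at least $1/\big((r+1)\binom dk\big)$.

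It follows that $q_S=R^*\beta$ with $\|\beta\|^2=\sum\alpha_Y^2/\mu_r(Y)\le(r+1)\binom dkW^2$. Since $\sup_{s\ge0}se^{-2ts}=1/(2et)$, we get $\|Q_tq_S\|^2\le d\binom dkW^2/t$. Finally, $\sum_S|\phi(S)|\le\binom dkp_k^{-1/2}$, so
$$\|Q_t\phi\|\le\|\phi-q\|+\binom dkp_k^{-1/2}\max_S\|Q_tq_S\|.$$
Squaring and using (4) and (5) completes the proof. ∎

**Lemma 12.** *Let $\mu$ be supported in $B_r$, let $k<d$, and put $\Delta=1-\hat f_t(S)$ and $\rho_n=\binom{n+k}kp_{n+k}/p_k$. There is a polynomial $u(n)=\sum_{i=0}^rc_i\binom ni$ with $u(0)=1-\Delta$ and $|c_i|\le\sqrt t\,\big(\frac{2r}{d-k}\big)^i$, such that*
$$\sqrt{\mathrm{Err}_t}\ \ge\ \Delta\ \ge\ (1-u(0))^2+\sum_{n=1}^{d-k}\rho_nu(n)^2. \tag{6}$$
*Also, $\hat f_t(S)\le t\lambda_S\le t/\binom dk$.*

*Proof.* The first inequality in (6) follows from Parseval's identity. Let $q=(I-Q_t)1_S$. Taking the Fourier coefficient of (3) at $S$ gives $\hat f_t(S)=q(S)$. Since $0\preceq Q_t\preceq I$,
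$$\Delta=\lambda_S^{-1}\langle1_S,Q_t1_S\rangle\ge\lambda_S^{-1}\|Q_t1_S\|^2=\lambda_S^{-1}\|1_S-q\|^2.$$
Let $u(n)$ be the average of $q(S\cup U)$ over all $U\subseteq[d]\setminus S$ of size $n$. These sets $S\cup U$ have total $\lambda$-mass $\rho_n\lambda_S$. Restricting the last norm to supersets of $S$ and applying Jensen's inequality gives (6).

The vector $q$ lies in the range of $R^*$, so $q=\sum_{|Y|\le r}\alpha_Ye_Y$. For finite $t$, the bound $(1-e^{-ts})^2\le ts$ shows that $q=R^*\beta$ with $\|\beta\|^2\le t\|1_S\|^2\le t$. Hence $\sum|\alpha_Y|=\|\beta\|_{L^1(\mu)}\le\sqrt t$.

Put $j=|Y\setminus S|\le r$. Expanding $(-1)^{|Y\cap U|}=\sum_i(-2)^i\binom{|Y\cap U|}i$ shows that the average of $e_Y(S\cup U)$ is
$$\pm\sum_{i\le j}(-2)^i\frac{\binom ji}{\binom{d-k}i}\binom ni.$$
As $\binom ji/\binom{d-k}i\le\big(\frac r{d-k}\big)^i$, the function $u$ has the stated form. The last claim follows from $I-Q_t\preceq tR^*R$ and $\|R1_S\|^2=\lambda_S^2$. ∎

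We will use the Fejér polynomials $F_\ell(\xi)=\prod_{i=1}^{\ell-1}\big(1-\xi/\sin^2(i\pi/\ell)\big)$ for $\ell\ge2$. They satisfy $F_\ell(\sin^2\theta)=\sin^2(\ell\theta)/(\ell\sin\theta)^2$, and therefore
$$F_\ell(0)=1,\qquad0\le F_\ell(\xi)\le\min\{1,\,1/(\ell^2\xi)\}\quad\text{for }0<\xi\le1. \tag{7}$$

### A.2 Proof for All Activations

**Lemma 13.** *Let $h,M\ge1$ be integers with $hM\le d$, and let $z=(1-n/d)^h$. There is a polynomial $u$ in $z$, of degree $s\le12\sqrt{dM/h}$ and with coefficients of $\ell_1$ norm at most $8^s$, such that, as a function of $n$,*
$$u(0)=1,\qquad u(1)=\dots=u(M)=0,\qquad0\le u(n)\le\frac{M!}{(8n)^M}\quad\text{for }1\le n\le d.$$

*Proof.* Let $\xi(n)=1-(1-n/d)^h$. For $1\le j\le M$ we have $\frac{hj}{2d}\le\xi(j)\le\frac{hj}d$. Put
$$\ell_j=\big\lceil\pi/\sqrt{\xi(j)}\big\rceil,\qquad a_j=\frac{\sin^2(\pi/\ell_j)}{\xi(j)}\le1,\qquad u=\prod_{j=1}^Mz\,F_{\ell_j}\big(a_j(1-z)\big).$$
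Since $4\le\ell_j\le6\sqrt{d/(hj)}$, the degree $s=\sum_j\ell_j$ is at most $12\sqrt{dM/h}$.

The $j$-th factor equals $1$ at $n=0$ and vanishes at $n=j$. We have $\ell\sin(\pi/\ell)\ge\sqrt8$ for $\ell\ge4$, and $\frac z{1-z}\le\frac1{e^{hn/d}-1}\le\frac d{hn}$. So by (7), the $j$-th factor lies between $0$ and $\frac{\xi(j)\,z}{8(1-z)}\le\frac j{8n}$.

As a polynomial in $z$, the $i$-th linear factor of $F_\ell(a_j(1-z))$ has coefficient norm at most $2/\sin^2(i\pi/\ell)$. Since $\prod_{i=1}^{\ell-1}\sin(i\pi/\ell)=\ell\,2^{1-\ell}$, the product of these norms is at most $8^\ell$. ∎

*Proof of Theorem 4.* The first claim is part of Lemma 11. For the second, apply Lemma 13 with
$$h=\Big\lfloor\frac{r^2}{169\,dM}\Big\rfloor\ge\frac{r^2}{338\,dM}.$$
Then $hM\le d$. The degree of $u$ in $1-n/d$ is $hs\le12\sqrt{dMh}\le12r/13$. This is at most $r-k$, because $k\le M\le r/169$. The coefficient norm satisfies $W^2\le64^s\le e^{1000dM/r}$. For $n>M$,
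$$\binom{n+k}ku(n)\le\binom{n+M}M\frac{M!}{(8n)^M}=\prod_{j=1}^M\frac{n+j}{8n}\le4^{-M}.$$
Lemma 11 now gives the bound. ∎

### A.3 Proofs for Rough Activations

In the construction of $\lambda$, let $X$ count the indices in $\{0,\dots,d\}$ drawn an odd number of times. Given $X$, these indices form a uniform subset of that size, so
$$p_n=\Big(1-\frac n{d+1}\Big)\mathbb P(X=n)+\frac{n+1}{d+1}\,\mathbb P(X=n+1). \tag{8}$$

**Lemma 14.** *For $1\le n\le d/4$, we have $\mathbb P(X=n)\ge\frac12\min\{g_m:n\le m\le4n,\ m\equiv n \bmod 2\}$.*

*Proof.* Let $X_m$ be the count after $m$ draws. It starts at $0$ and moves by $\pm1$. While it is below $n$, it increases with probability at least $3/4$. By optional stopping, its expected hitting time of $n$ is at most $2n$. Markov's inequality gives $\sum_{m\le4n}\mathbb P(X_m=n)\ge\frac12$, and only $m\ge n$ of the same parity as $n$ contribute. Now use $\mathbb P(X=n)=\sum_mg_m\mathbb P(X_m=n)$. ∎

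We need two classical facts about a real polynomial $P$ of degree at most $s$.

- **(Coppersmith and Rivlin, 1992.)** If $s\le n$ and $|P|\le1$ on $\{0,1,\dots,n\}$, then $|P|\le C_1e^{C_1s^2/n}$ on $[0,n]$, where $C_1$ is an absolute constant.
- **(Chebyshev.)** If $0<a<b$ and $|P|\le1$ on $[a,b]$, then $|P(0)|\le T_s\big(1+\frac{2a}{b-a}\big)\le\exp\big(2s\sqrt{a/(b-a)}\big)$, where $T_s$ is the Chebyshev polynomial.

**Lemma 15.** *If $I(\omega)<\infty$, there is $A\ge1$ with the following property. For integers $M\ge1$ and $H\ge AM$, any polynomial $P$ of degree at most $s\le H/8$, and any $\iota\in\{0,1\}$,*
$$|P(0)|\le e^{A(s^2/H+M)}\max\big\{e^{-\omega(8n)}|P(n)|:\ M\le n\le H,\ n\equiv\iota \bmod 2\big\}.$$

*Proof.* For each $j\ge0$ with $4^j\le H$, let $\ell_j=\lceil2^{1-j}\sqrt H\rceil$ and $\kappa_j=\lceil\omega(8\cdot4^{j+1})\rceil$. Define
$$\Phi(n)=\prod_jF_{\ell_j}(n/H)^{\kappa_j}.$$
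Then $\Phi(0)=1$. By (7), $F_{\ell_j}(n/H)$ lies in $[0,1]$ on $[0,H]$ and is at most $1/4$ on $[4^j,H]$. Choosing $j$ with $4^j\le n<4^{j+1}$ shows that $0\le\Phi(n)\le e^{-\omega(8n)}$ on $[1,H]$. Moreover, $\deg\Phi\le A'\sqrt H$ with $A'=\sum_{j\ge0}2^{1-j}\kappa_j$, which is finite because $I(\omega)<\infty$.

For $A$ large, $P\Phi$ has degree at most $s'=s+A'\sqrt H\le H/4$. The admissible $n$ form a progression of step $2$ from some $a\le2M$ to some $b$, with $b-a\ge H/2$. Applying the two facts above to $P\Phi$ bounds $|P(0)|$ by the stated maximum times
$$C_1\exp\big(4C_1s'^2/H+4s'\sqrt{M/H}\big).$$
We conclude using $4s'\sqrt{M/H}\le2s'^2/H+2M$ and $s'^2/H\le2s^2/H+2A'^2$. ∎

*Proof of Theorem 5.* Suppose $g_m\ge e^{-\omega(m)}$ for all $m\ge m_0$ of a fixed parity, where $m_0\ge1$. Take $A$ from Lemma 15, and take $u$ and $\Delta$ from Lemma 12. It remains to bound $\Delta$ from below, and we may assume $\Delta\le\frac12$. Set
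$$c_0=\frac1{512A(m_0+1)},\qquad\eta=e^{-4A-1},\qquad M=\max\{m_0,\lfloor\eta k\rfloor\},\qquad\tau=\frac rd\min\{r,\log t\},$$
$$s=\min\{r,\lceil\log t+2AM+4\rceil\},\qquad H=\Big\lfloor\frac{sd}{32r}\Big\rfloor,\qquad\Gamma=A\Big(\frac{s^2}H+M\Big).$$

*Step 1: the parameters.* We have $H\ge\frac{sd}{64r}\ge8s$ and $H+k\le d/4$. We also have $H\ge AM$. Indeed, if $s<r$ then $s\ge2AM$, and if $s=r$ then $H\ge d/64$ while $M\le(m_0+1)c_0d$. Finally, from $s^2/H\le64sr/d$ and $s\le\min\{r,\log t\}+7AM$ we obtain
$$\Gamma\le s/2+AM\qquad\text{and}\qquad\Gamma\le64A\tau+2AM. \tag{9}$$

*Step 2: truncation.* Let $P(n)=\sum_{i\le s}c_i\binom ni$, and let $\delta$ be the maximum of $|u-P|$ on $\{0,\dots,H\}$. If $s=r$, then $\delta=0$. Otherwise $t$ is finite and
$$\delta\le\sqrt t\sum_{i>s}\Big(\frac{4r}d\cdot\frac{eH}i\Big)^i\le\sqrt t\sum_{i>s}(e/8)^i\le\sqrt t\,e^{-s}.$$
By (9) and the choice of $s$, in both cases $e^\Gamma\delta\le e^{-2}$.

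*Step 3: the weights.* Let $M\le n\le H$ be such that $n+k$ has the fixed parity. By (8), Lemma 14 and the inequality $\omega(4(n+k))\le\omega(8n)+\omega(8k)$,
$$\rho_n\ge Je^{-\omega(8n)},\qquad\text{where }J=\frac3{8p_k}\binom{M+k}Me^{-\omega(8k)}.$$
So (6) gives $e^{-\omega(8n)}|u(n)|\le\sqrt{\Delta/J}$ for these $n$.

*Step 4: conclusion.* Lemma 15 applied to $P$ gives
$$\tfrac12\le u(0)=P(0)\le e^\Gamma\big(\sqrt{\Delta/J}+\delta\big).$$
Hence $\Delta\ge Je^{-2\Gamma}/9$, and (9) yields
$$\Delta\ge\frac1{24p_k}\binom{M+k}Me^{-4AM}\,e^{-\omega(8k)}\,e^{-128A\tau}.$$
If $M=\lfloor\eta k\rfloor$, then $\binom{M+k}Me^{-4AM}\ge(ke^{-4A}/M)^M\ge e^M\ge e^{\eta k-1}$. Otherwise $k<m_0/\eta$, and the same bound holds up to a constant factor. Lastly, $I(\omega)\ge2\omega(x)/\sqrt x$ by monotonicity, so $\omega(8k)\le\eta k/2+O(1)$. ∎

*Proof of Corollary 6.* For sufficiency, apply Theorem 4 with $M=\lceil L\rceil+1$. The first term contributes at most $\epsilon/2$. For $C$ large so does the second, since $d\le\binom dk$ and $p_k^{-2}\epsilon^{-1}\le e^{2L}\le e^{2dL/r}$.

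For necessity, suppose $\mathrm{Err}_t\le\epsilon<\frac14$. Then $\hat f_t(S)>\frac12$, so $t\ge\frac12\binom dk\ge1$ by Lemma 12. With $\tau$ as above, Theorem 5 gives
$$C\tau\ge ck+\log\tfrac1{p_k}+\tfrac12\log\tfrac1\epsilon+\log c.$$
For $\epsilon_0$ small, the right side is at least a positive multiple of $L$. Hence $r^2\gtrsim dL$ and $\log t\gtrsim dL/r$. ∎

*Proof of Lemma 3(i).* For ReLU, $\kappa(z):=\sum_mg_mz^m=\frac1\pi\big(\sqrt{1-z^2}+z(\pi-\arccos z)\big)$ (Cho and Saul, 2009), so $\kappa''(z)=\frac1\pi(1-z^2)^{-1/2}$. Thus $g_1=\frac12$, $g_m=0$ for odd $m\ge3$, and $g_m\asymp m^{-5/2}$ for even $m\ge2$. Leaky ReLU is a multiple of ReLU plus a linear function.

With $D$ hidden layers, the tangent kernel (Jacot et al., 2018) is a positive multiple of $\kappa^{\circ D}$ plus a series with nonnegative coefficients. The coefficients of $\kappa^{\circ D}$ are at least $g_1^{D-1}g_m$. ∎

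*Proof of Corollaries 7 and 10.* For ReLU, $p_1\ge\frac14$. By (8) and Lemma 14, $p_k\gtrsim k^{-5/2}$ for even $k$ with $2\le k\le d/4$. For odd $k$ with $3\le k\le c_0d$ we have $\mathbb P(X=k)=0$, so $k^{-3/2}/d\lesssim p_k\le(k+1)/d$. Therefore $\sqrt{dL}\asymp r^*$ for $k\le c_0d$. Since $r^*=O(d)$, Corollary 7 follows in this range from Theorem 4 and Corollary 6.

Now let $k>c_0d$. For $C$ large, the upper bound only concerns $r=d$, where $\mathrm{Err}_\infty=0$. For the lower bound, write $q=(I-Q_\infty)1_S=\sum_{|Y|\le r}\alpha_Ye_Y$ and $\theta=q(S)=\hat f_\infty(S)$. Since $q$ is an orthogonal projection of $1_S$, we have $\|q\|^2=\lambda_S\theta$.

Take the even $m\in\{d^2,d^2+1\}$. The matrix with entries $\big(\frac{1+\langle x,y\rangle}{d+1}\big)^m$ has unit diagonal, and its off-diagonal row sums are at most $2^de^{-2(d-1)}\le\frac12$. Hence $K\succeq\frac12g_mI$, and
$$\theta^2\le|B_r|\sum\alpha_Y^2\le2|B_r|\,\|q\|^2/g_m.$$
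This gives $\theta\lesssim d^5|B_r|\lambda_S$.

For distinct $i,j\notin T$ we have $\lambda_{T\cup\{i,j\}}\le\lambda_T$ (see also Yang and Salman, 2019). To see this, condition on everything except which of $i,j$ is chosen at each draw landing in $\{i,j\}$. Two odd counts are then no more likely than two even counts. Removing pairs from $S$ until its size $k'$ is $\lfloor c_0d\rfloor$ or $\lfloor c_0d\rfloor-1$, we get $\lambda_S\le1/\binom d{k'}\le2^{2-c_0d}$. So $\theta\le\frac12$, and hence $\mathrm{Err}_\infty\ge\frac14$, once $r/d$ is below a small constant and $d$ is large. This proves Corollary 7.

Corollary 10(i) is the case $\epsilon=\epsilon_0$. Corollary 10(ii) follows from $\mathrm{Err}_\infty\le1/p_k$. ∎

### A.4 Proofs for Quasi-Analytic Activations

**Lemma 16.** *Suppose that $g_k>0$ and that $g$ has finite moments. Suppose that for every $\delta>0$ there is a polynomial $v$ with $v(m)=\mathbf 1[m=k]$ for $m=0,\dots,k$ and $\sum_{m>k}g_mv(m)^2\le\delta$. Then the conclusion of Theorem 8 holds.*

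*Proof.* Take $\delta=g_k^2\epsilon/8$ and write $v(m)=\binom mku(m-k)$, where $u$ is a polynomial with $u(0)=1$. Let $r_0=\max\{1,\deg v\}$.

The sum in Lemma 11 equals $\mathbb E\big[v(|T|)^2\,\mathbf 1[|T|>k]\big]$. Given $m$, we have $|T|\le m$, with equality with probability tending to $1$ as $d\to\infty$. By dominated convergence, the sum tends to $\sum_{m>k}g_mv(m)^2\le\delta$, and $p_k\to g_k$. Expanding the fixed polynomial $u$ in powers of $1-n/d$ gives $W=O(d^{r_0})$. So the bound of Lemma 11 is at most $\epsilon$ for large $d$ and $t\ge d^C$. ∎

*Proof of Theorem 8.* We use the following theorem of Izumi–Kawata and Carleson (see Lubinsky, 2007, Theorem 1.4). Let $V:\mathbb R\to(0,1]$ be even, continuous and decay faster than every power. Suppose that $\log(1/V(e^x))$ is convex and that $\int_0^\infty\frac{\log(1/V(\xi))}{1+\xi^2}d\xi=\infty$. Then for every compactly supported continuous $\varphi$ and every $\delta>0$, there is a polynomial $P$ with $|P-\varphi|V\le\delta$ on $\mathbb R$.

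Convexity and $I(\omega)=\infty$ force $\omega(m)/\log m\to\infty$. Hence $g$ has finite moments, and the theorem applies to $V(\xi)=\exp\big(-\frac14\omega(\max\{1,\xi^2\})\big)$. Choose an even $\varphi$ with $\varphi(\sqrt m)=\mathbf 1[m=k]$ for all integers $m\ge0$, and replace $P$ by its even part. Then $v_0(m)=P(\sqrt m)$ is a polynomial with
$$|v_0(m)-\mathbf 1[m=k]|\le\delta/V(\sqrt m).$$
Subtract from $v_0$ the polynomial of degree at most $k$ that interpolates its errors at $0,\dots,k$. The result $v$ has the required values at $0,\dots,k$, and
$$\sum_{m>k}g_mv(m)^2=O(\delta^2)\sum_{m>k}g_m\big(e^{\omega(m)/2}+m^{2k}\big)=O(\delta^2).$$
Lemma 16 applies. ∎

*Proof of Lemma 3(ii).* The estimate is classical (Hille, 1940), and we include the argument. By Cauchy's inequality, there is $a\in(0,1]$ such that for all $j$,
$$\sum_mg_m\,j!\binom mj=\mathbb E\,\sigma^{(j)}(G)^2\le C\,j!^2a^{-2j}.$$
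Hence $g_m\le C\big(j^2/(a^2m)\big)^j$ for $1\le j\le m$. Taking $j=\lfloor a\sqrt m/e\rfloor$ gives $g_m=O(e^{-2a\sqrt m/e})$, so $g$ is quasi-analytic.

For softplus, GELU and SiLU, the even part of $\sigma$ strictly increases with $|x|$. Therefore $\mathbb E[\sigma(G)(G^2-1)]>0$, that is, $g_2>0$. ∎

*Proof of Theorem 9.* (iii)⇒(i). Take a polynomial within $\delta$ of $\mathbf 1[m=k]$ in $L^2(g)$. Since $g_0,\dots,g_k>0$, its errors at $0,\dots,k$ are $O(\delta)$. Correct them by interpolation as above and apply Lemma 16.

(i)⇒(ii) is immediate.

(ii)⇒(iii). Fix $\epsilon$ and the corresponding $r$. Let $u_d$ be the polynomial of Lemma 12 for $k=0$ and $t=\infty$. Since $p_n\to g_n>0$, inequality (6) keeps $u_d(0),\dots,u_d(r)$ bounded. So a subsequence of $u_d$ converges to a polynomial $u$. Fatou's lemma gives
$$\sum_mg_m\big(u(m)-\mathbf 1[m=0]\big)^2\le g_0\sqrt\epsilon.$$
Thus $\mathbf 1[m=0]$ lies in the closure of the polynomials belonging to $L^2(g)$. It is not itself a polynomial, so these polynomials form an infinite-dimensional space. Hence all moments of $g$ are finite.

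Let $\mathcal A$ be the space of sequences $c$ such that $\sum c_m^2/g_m<\infty$ and $\sum c_mP(m)=0$ for every polynomial $P$. Density of the polynomials means $\mathcal A=\{0\}$. By the previous paragraph, every $c\in\mathcal A$ has $c_0=0$.

Given $c\in\mathcal A$, define $c'_m=c_m/m$ for $m\ge1$ and $c'_0=-\sum_{m\ge1}c_m/m$. For every polynomial $P$,
$$\sum_mc'_mP(m)=\sum_{m\ge1}c_m\frac{P(m)-P(0)}m=0.$$
So $c'\in\mathcal A$, and hence $c'_0=0$. Iterating gives $\sum_{m\ge1}c_mm^{-i}=0$ for all $i\ge1$. Since $\sum|c_m|<\infty$, a first nonzero term would dominate this sum as $i\to\infty$. Therefore $c=0$. ∎

## References

- E. Abbe, S. Bengio, A. Lotfi, K. Rizk. Generalization on the unseen, logic reasoning and degree curriculum. *JMLR* 25, 2024. arXiv:2301.13105.
- C. Anil et al. Exploring length generalization in large language models. *NeurIPS*, 2022.
- A. Bogdanov, N. Mande, J. Thaler, C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.
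- H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- A. Canatar, B. Bordelon, C. Pehlevan. Out-of-distribution generalization in kernel regression. arXiv:2106.02261, 2021.
- Y. Chen et al. Low-dimension-to-high-dimension generalization and its implications for length generalization. arXiv:2410.08898, 2024.
- Y. Cho, L. Saul. Kernel methods for deep learning. *NIPS*, 2009.
- D. Coppersmith, T. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23, 1992.
- M. Henry, M. Rizvi-Martel, M. Hahn. Quantitative generalization bounds for multi-layer Transformers: a few long strings can beat many short ones. arXiv:2610.35715, 2026.
- E. Hille. Contributions to the theory of Hermitian series II. *Trans. AMS* 47, 1940.
- X. Huang, E. Viola. Approximate degree-weight and indistinguishability. ECCC TR19-085, 2019.
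- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.
- D. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surveys in Approximation Theory* 3, 2007.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 1994.
- R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.
- D. Pushkin, R. Berthier, E. Abbe. On the minimal degree bias in generalization on the unseen for non-Boolean functions. *ICML*, 2024.
- R. Servedio, L.-Y. Tan, J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*, 2012.
- K. Xu et al. How neural networks extrapolate: from feedforward to graph neural networks. *ICLR*, 2021.
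- G. Yang, H. Salman. A fine-grained spectral perspective on neural networks. arXiv:1907.10599, 2019.
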